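\documentclass[envcountsame,envcountsect,runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\Act}{\operatorname{Act}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\PF}{\textup{(\textbf{F})}}
\newcommand{\PS}{\textup{(\textbf{S})}}
\newcommand{\PB}{\textup{(\textbf{B})}}
\newcommand{\nature}{\mathtt{Nature}}
\newcommand{\hd}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Forward and Backward Responsibility\\ without Pooled Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Responsibility without Pooled Information}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Baier, Funke, and Majumdar proved that a coalition can prevent an event from the outset if and only if it knew how to prevent it at some point of every play on which the event occurs. Their theorem lets the members pool all their information, and it can fail otherwise. We determine when pooling is dispensable. For finite timeable games in which every decision offers at least two actions, we give a necessary and sufficient condition on the information of a coalition under which the equivalence holds for all events. The condition can be tested in polynomial time, and a violating event can be computed whenever it fails. In the same class of games, the equivalence holds without any sharing, for all coalitions and all assignments of information sets to players, exactly when one pattern on at most three information sets is absent. Without timeability, deciding whether the equivalence holds for a given coalition and all events is $\Pi_2^p$-complete.
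\end{abstract}

\section{Introduction}

\emph{Responsibility} can be assigned before or after the fact \cite{vdP}. Before a multi-agent system runs, we hold a group responsible for an event if it has the power to prevent it. Afterwards, we ask whether the group knew how to prevent it at some moment of the actual run. These two judgments ought to fit together. A group that would be held responsible on every bad run should have a way of avoiding all bad runs.

Baier, Funke, and Majumdar \cite{BFM} formalized the two judgments in extensive form games as \emph{forward} and \emph{strategic backward} responsibility, and their main theorem says that the two do fit together. In their model the members of a coalition pool everything they have seen and done, so that the coalition acts as one player with perfect recall. They also showed that the theorem can fail without this assumption. The following scenario is of the same kind as their counterexample. A request reaches one of two clerks, who prepares it for a supervisor. The supervisor must approve requests from the first clerk and reject those from the second, but is not told where the request came from. After any error, the clerk involved can name a team strategy that was safe given what she knew. Yet no strategy is safe in both cases.

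Pooling is a strong assumption. It lets the members of a coalition see each other's ballots in a secret vote, and so credits them with strategies they do not have. In this paper we allow an arbitrary amount of sharing, including none. We call a coalition \emph{coherent} if forward and backward responsibility agree in the above sense for every event, and we ask which coalitions are coherent. All games are finite.

Our main result answers this question for \emph{timeable} coalitions, whose information sets can be put in one order that every play respects, provided that each decision offers at least two actions. Such a coalition is coherent \emph{if and only if} its empty history is not \emph{compromised}, a property defined by three rules on the histories of the coalition (Theorem~\ref{thm:main}). The ``if'' direction needs no assumption on the number of actions. It contains the theorem of \cite{BFM}, and it also covers coalitions that have neither perfect recall nor the weaker A-loss recall.

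The basic obstruction is a \emph{fork}: two information sets whose sets of plays are not nested, and which each precede or equal a common information set. In timeable games with at least two actions per decision, absence of forks is exactly what makes all coalitions coherent without sharing, however the information sets are assigned to players (Theorem~\ref{thm:fork}). In fork-free timeable games, both forms of responsibility remain decidable in polynomial time (Proposition~\ref{prop:poly}).

Finally, we show that timeability marks a real boundary. For timeable coalitions with at least two actions per decision, coherence is decidable in polynomial time. For general coalitions it is $\Pi_2^p$-complete, even if every player has a single binary decision (Theorem~\ref{thm:complexity}). Thus coherence has no polynomial time test in general unless $\mathrm{P}=\mathrm{NP}$.

\medskip
\noindent\textbf{Other related work.}
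Forward and backward responsibility under imperfect information were also studied in \cite{YDJAL,HH}, and responsibility gaps in extensive form games in \cite{Shi,NT}. The closest result in spirit is Kline's characterization of the memory needed for time consistency to imply ex ante optimality \cite{Kline}. Our representation of a game by a set of words, and the devices of splitting such a set into connected parts and erasing a variable common to all its words, follow Gimbert, Paul, and Srivathsan \cite{GPS}. Section~\ref{sec:comparison} gives a closer comparison.

\section{Preliminaries}

A \emph{game form} is a finite tree whose non-terminal states are divided among $\nature$ and the players $1,\dots,n$. The set $P_i$ of states of player $i$ is partitioned into \emph{information sets}. All states of an information set $I$ have the same set $\Act(I)$ of actions, in bijection with their successors. A \emph{play} is a path from the root to a leaf. We assume that no play visits an information set twice, which holds if each player has perfect recall. An \emph{event} is a set $E$ of plays, called $E$-plays. The probabilities used by $\nature$ will be irrelevant, since we only consider preventing $E$ with certainty.

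For a coalition $C\subseteq\{1,\dots,n\}$ let $P_C=\bigcup_{i\in C}P_i$.

\begin{definition}[Sharing scheme]
A \emph{sharing scheme} assigns to each coalition $C$ a partition $\I_C$ of $P_C$ that refines the information sets of its members, such that $\I_C$ refines $\I_D$ on $P_D$ whenever $D\subseteq C$. The elements of $\I_C$ are the \emph{information sets of $C$}.
\end{definition}

Under \emph{no sharing}, $\I_C$ consists of the original information sets. Under \emph{pooling}, the scheme of \cite{BFM}, two states of an original information set stay together only if the members of $C$ visited the same sequence of information sets and took the same actions on the way to them.

\begin{definition}[Timeability]
A coalition $C$ is \emph{timeable} if $\I_C$ has a linear order such that every play visits the sets of $\I_C$ in increasing order. A game form is \emph{timeable} if the coalition of all players is timeable under no sharing.
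\end{definition}

Games with an exact timing in the sense of Jakobsen, S{\o}rensen, and Conitzer \cite{JSC} are timeable in this sense. In a timeable game form, every coalition is timeable under every scheme.

A \emph{strategy} of $C$ selects an action for each set in $\I_C$. A play is \emph{consistent} with it if it takes the selected action at each of its states in $P_C$.

\begin{definition}[Responsibility \cite{BFM}]\label{def:resp}
Let $E$ be an event and $\rho$ an $E$-play. Consider the following properties of a coalition $C$.
\begin{description}
\item[\PF] $C$ has a strategy with which no $E$-play is consistent.
\item[\PS] There are a state $s\in P_C$ on $\rho$ and a strategy $\sigma$ of $C$ such that $\rho$ is consistent with $\sigma$ before $s$, and no $E$-play through the set of $\I_C$ containing $s$ is consistent with $\sigma$.
\end{description}
The coalition is \emph{$\f$-responsible} if it is minimal with property \PF, and \emph{$\s$-responsible based on $\rho$} if it is minimal with property \PS. We write \PB{} for the property that \PS{} holds on every $E$-play.
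\end{definition}

\begin{remark}
Behavioral strategies, as used in \cite{BFM}, give the same properties: one can pass to a pure strategy in the support, chosen to follow $\rho$ before $s$. The requirement $s\in P_C$ is implicit in \cite{BFM}, where perfect recall of $C$ is applied to the information set of $s$. Also admitting the root as $s$ would change nothing, because \PS{} at the root amounts to \PF, which implies \PS{} as shown below. One could strengthen \PS{} by asking $\sigma$ to succeed even from states of the information set that $\sigma$ does not reach. Our sufficient conditions for $\PB\Rightarrow\PF$ would then remain sufficient. The necessity and hardness results refer to Definition~\ref{def:resp}.
\end{remark}

The main theorem of \cite{BFM} states that, in games of perfect recall and under pooling, the following holds for all $C$ and $E$:
\begin{quote}
$(\ast)$\quad $C$ is $\f$-responsible if and only if it is minimal among the coalitions that contain, for each $E$-play $\rho$, an $\s$-responsible coalition based on $\rho$.
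\end{quote}

\begin{definition}[Coherence]
A coalition is \emph{coherent} if, for every event, it satisfies \PF{} if and only if it satisfies \PB.
\end{definition}

\begin{proposition}[Meaning of coherence]\label{prop:meaning}
Fix a game form and a sharing scheme.
\begin{enumerate}
\item \PF{} always implies \PB.
\item $(\ast)$ holds for all $C$ and $E$ if and only if all coalitions are coherent.
\item $C$ is coherent if and only if, for every event $E$, it has a strategy such that \PS{} fails on all $E$-plays consistent with that strategy.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $\sigma$ establish \PF. An $E$-play is inconsistent with $\sigma$, so it visits $P_C$. Its first state in $P_C$ and $\sigma$ establish \PS.

(2) Both \PF{} and \PS{} pass from $D$ to any $C\supseteq D$. Indeed, let $C$ use the strategy of $D$ on $P_D$ and, in the case of \PS, follow $\rho$ on the other information sets that $\rho$ visits. This can only shrink the set of consistent plays and the information set of $s$. Hence $C$ contains an $\s$-responsible coalition based on $\rho$ exactly when it satisfies \PS{} on $\rho$. So $(\ast)$ says that the upward closed properties \PF{} and \PB{} have the same minimal coalitions, which means that they coincide.

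(3) Let $C$ be coherent and let $E'$ be the set of $E$-plays on which \PS{} holds for $E$. Since $E'\subseteq E$, property \PB{} holds for $E'$, and hence so does \PF. This gives the strategy. Conversely, if \PB{} holds for $E$, then such a strategy establishes \PF. \qed
\end{proof}

Thus a coherent coalition can always behave so as to escape strategic backward responsibility, even if it cannot prevent the event.

\section{Relating forward and backward responsibility}

\subsection{Dilemmas}

We first discard everything in the game that the coalition does not control. We call its information sets \emph{variables}. A \emph{move} is a pair $(x,a)$ with $a\in\Act(x)$, and a \emph{word} is a sequence of moves with distinct variables. The empty word is $\eps$. When we speak of containment, words and strategies are read as sets of moves. A strategy $\tau$ \emph{hits} a word $w$ if $w\subseteq\tau$, and it \emph{avoids} a set of words if it hits none of them. A set that no strategy avoids is \emph{unavoidable}.

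For a set $K$ of words, a variable $x$, and a word $u$, put
\begin{align*}
K[x]&=\{w\in K\mid x\text{ occurs in }w\}, & K_u&=\{w\mid uw\in K\},\\
K\hd{x}&=\{w\in K\mid x\text{ is the first variable of }w\}, & K/u&=\{w\setminus u\mid u\subseteq w\in K\},
\end{align*}
where $w\setminus u$ is $w$ with the moves of $u$ erased. Note that $K_u\subseteq K/u$. We call $x$ a \emph{head} of $K$ if $K\hd{x}\neq\emptyset$.

\begin{definition}[Form]
A \emph{form} is a finite nonempty set $H$ of words such that, if $v(x,a)$ is a prefix of a word of $H$, then so is $v(x,b)$ for all $b\in\Act(x)$. The prefixes of its words are its \emph{histories}. A set of words is \emph{ordered} if the variables increase along each word with respect to a fixed linear order $<$.
\end{definition}

If a strategy contains a history $v$, then it hits a word of $H$ that begins with $v$: keep extending $v$ by moves of the strategy. In particular, for each head $x$, every strategy hits a word of $H\hd{x}$.

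Recording the moves of $C$ along each play yields a form $H_C$, which can be ordered exactly when $C$ is timeable. Conversely, every form $H$ arises in this way from a game form of polynomial size. After a history $h$, let $\nature$ either end the play, if $h\in H$, or select a head of $H_h$ to move next. Make each variable the only information set of a separate player, and take the coalition of all players under no sharing.

\begin{definition}[Dilemma]
Let $E$ be a set of words. A \emph{witness} for $w\in E$ is a pair $(x,\sigma)$ such that $x$ occurs in $w$, the strategy $\sigma$ contains the part of $w$ before $x$, and $\sigma$ avoids $E[x]$. The set $E$ is a \emph{dilemma} if it is unavoidable and each of its words has a witness.
\end{definition}

An event satisfies \PF{} exactly when the set of words of its plays is avoidable, and it satisfies \PB{} exactly when all these words have witnesses. Every subset of $H_C$ comes from an event. Therefore \emph{$C$ is coherent if and only if $H_C$ contains no dilemma.}

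A dilemma does not contain $\eps$. Its unavoidable subsets are again dilemmas, so every proper subset of an inclusion-minimal dilemma is avoidable.

\begin{example}[Two clerks]\label{ex:clerks}
The scenario from the introduction has clerks $p,q$, a supervisor $z$, and the form
\[ H^{\mathrm{cl}}=\{(p,a)(z,b),\ (q,a)(z,b)\mid a,b\in\{0,1\}\}. \]
The set $E^{\mathrm{cl}}=\{(p,a)(z,0),\ (q,a)(z,1)\mid a\in\{0,1\}\}$ is unavoidable. Choosing $z=1$ avoids $E^{\mathrm{cl}}[p]$, and choosing $z=0$ avoids $E^{\mathrm{cl}}[q]$. So $E^{\mathrm{cl}}$ is a dilemma.
\end{example}

\begin{lemma}[Decomposing dilemmas]\label{lem:basic}
\begin{enumerate}
\item A minimal dilemma cannot be split into two nonempty parts that have no variable in common.
\item Let $x$ occur in every word of a dilemma $E$, and let $a\in\Act(x)$. Then $E/(x,a)$ is unavoidable, and if $(x,a)w\in E$, then $w$ has a witness in $E/(x,a)$.
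\item For a head $x$ of a form $H$, the set $H\hd{x}$ contains a dilemma if and only if $H_{(x,a)}$ contains one for every $a\in\Act(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Both parts would be avoidable, and the two strategies could be combined.

(2) A strategy avoiding $E/(x,a)$ would avoid $E$ after its action at $x$ is reset to $a$. Let $(y,\sigma)$ be a witness for $(x,a)w$. Since $E[x]=E$ is unavoidable, $y\neq x$. Hence $\sigma(x)=a$, and $(y,\sigma)$ is a witness for $w$ in $E/(x,a)$.

(3) One direction follows from (2). For the other, take dilemmas $E_a\subseteq H_{(x,a)}$. The set $\{(x,a)w\mid a\in\Act(x),\,w\in E_a\}$ is unavoidable. A witness for $w\in E_a$ becomes one for $(x,a)w$ once its action at $x$ is reset to $a$. \qed
\end{proof}

\subsection{Forks}

From now until Section~\ref{sec:complexity}, all sets of words are ordered. Two sets are \emph{nested} if one contains the other.

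\begin{definition}[Fork]
A \emph{fork} in a set $K$ of words is a triple of variables $p<q\le z$ such that $K[p]$ and $K[q]$ are not nested and $K[z]$ meets both of them. The fork is \emph{leading} if $p$ and $q$ are heads of $K$.
\end{definition}

The case $z=q$ is allowed. We will often use that for heads $p<q$ we have $K[q]\not\subseteq K[p]$, because a word beginning with $q$ omits $p$. So the only possible nesting is $K[p]\subseteq K[q]$.

\begin{lemma}[Absence of leading forks]\label{lem:nofork}
Suppose that $K$ has no leading fork.
\begin{enumerate}
\item If two heads $p<q$ occur in a common word, then $K[p]\subseteq K[q]$.
\item If $K$ is a form, $q$ is a head, and $j\in\Act(q)$, then $K/(q,j)$ is a form.
\item If $E\subseteq K$ is a minimal dilemma with heads $x_1<\dots<x_k$, then $K[x_1]\subseteq\dots\subseteq K[x_k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Otherwise $(p,q,q)$ is a leading fork.

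(2) The set is nonempty because $(q,j)$ is a history. Let $(q,j)\in w\in K$, let $v(x,a)$ be a prefix of $w\setminus(q,j)$, and let $b\in\Act(x)$. If $x>q$, change the action of $w$ at $x$ to $b$ and complete the resulting history to a word of $K$. This word still contains $(q,j)$. If $x<q$, then $v(x,a)$ is a prefix of $w$. Take a word of $K$ beginning with $v(x,b)$. It has the same first variable as $w$, so by (1) it contains $q$. Change its action at $q$ to $j$ and complete again. In both cases we obtain a word of $K/(q,j)$ that begins with $v(x,b)$.

(3) For heads of $K$, write $p\sim q$ if $K[p]$ and $K[q]$ are nested. This relation is transitive. To see this, let $p\sim q\sim p'$. If $K[q]$ lies between $K[p]$ and $K[p']$, we are done. If it lies in both, use (1). If it contains both, then $p,p'\le q$ and $K[q]$ meets both sets, so $p\not\sim p'$ would give a leading fork.

If two words share a variable $z$, then their first variables are at most $z$, and so they are equivalent, again because there is no leading fork. By Lemma~\ref{lem:basic}(1), all heads of $E$ are therefore equivalent. The order of the heads determines the direction of the inclusions. \qed
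\end{proof}

\begin{lemma}[From a leading fork to a dilemma]\label{lem:fork}
Let $K$ be a form with a leading fork in which each variable has at least two actions. Then $K$ contains an unavoidable set $E$ of nonempty words such that $E[x]$ is avoidable for each head $x$ of $E$. In particular, $E$ is a dilemma.
\end{lemma}

\begin{proof}
We name two actions of each variable $0$ and $1$. For a history $v$, let $D(v)$ be the set of words of $K$ that begin with some $v'(x,b)$, where $v'(x,a)$ is a prefix of $v$ and $b\ne a$. A strategy avoids $D(v)$ if and only if it contains $v$. All words of $D(v)$ have the same first variable as $v$.

\emph{Case 1: there are heads $p<q$ such that $q$ occurs in some but not all words of $K\hd{p}$.} Since $p$ has at least two actions, we can choose $w,w^\circ\in K\hd{p}$ with different first moves such that $q$ occurs in $w$ but not in $w^\circ$. Let $(p,c)$ be the first move of $w^\circ$, and let $v$ be the part of $w$ before $q$, followed by $(q,0)$. Let $E$ consist of
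\begin{itemize}
\item the words of $D(v)$ that do not begin with $(p,c)$,
\item the word $w^\circ$ and the words of $D(w^\circ)$ that begin with $(p,c)$, and
\item the words of $K$ that begin with $(q,0)$.
\end{itemize}
A strategy with $p=c$ hits the second part. Any other strategy either hits the first part, or contains $v$ and hence hits the third. So $E$ is unavoidable. A strategy containing $v$ avoids the first two parts, which make up $E[p]$. A strategy containing $w^\circ$ and $(q,1)$ hits only $w^\circ$, so it avoids $E[q]$.

If Case 1 does not apply, then for each head $q$ the set $K[q]$ is a union of sets $K\hd{r}$ with $r\le q$.

\emph{Case 2: Case 1 does not apply, and there are heads $p<q$ such that $K[p]$ and $K[q]$ intersect but are not nested.} Choose heads $r,t\le p$ with $K\hd{r}\subseteq K[p]\cap K[q]$ and $K\hd{t}\subseteq K[p]\setminus K[q]$. Put
\begin{align*}
E={}&\{w\in K\hd{t}\mid (p,0)\notin w\}\ \cup\ \{w\in K\hd{q}\mid (q,0)\notin w\}\\
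&\cup\ \{w\in K\hd{r}\mid (p,0),(q,0)\in w\}.
\end{align*}
A strategy hits the first part if $p\neq0$, the second if $q\ne0$, and the third otherwise. A strategy with $p=0$ and $q=1$ hits only words of the second part, which omit $r$ and $t$. A strategy with $p=1$ and $q=0$ hits only words of the first part, which omit $q$.

\emph{Case 3: neither of the above applies.} Then the sets $K[x]$ for heads $x$ are pairwise nested or disjoint. For a leading fork $(p,q,z)$ we thus have $K[p]\cap K[q]=\emptyset$. Take $w\in K[p]\cap K[z]$ and $w'\in K[q]\cap K[z]$, with first variables $r\le p$ and $r'\le q$. Then $K[r]\subseteq K[p]$ and $K[r']\subseteq K[q]$. So $K[r]$ and $K[r']$ are disjoint, and $z\notin\{r,r'\}$. Let $v$ be the part of $w$ before $z$ followed by $(z,0)$, and let $v'$ be the part of $w'$ before $z$ followed by $(z,1)$. No strategy contains both, so $E=D(v)\cup D(v')$ is unavoidable. The sets $E[r]=D(v)$ and $E[r']=D(v')$ are avoidable. \qed
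\end{proof}

\subsection{Compromised histories}

A fork deep in the game need not cause a dilemma, since the coalition may be able to stay away from it. On the other hand, a member who moves earlier on a different play can take this option away. The next definition accounts for both effects.

\begin{definition}[Compromised history]\label{def:comp}
Let $H$ be an ordered form. A history $h$ \emph{steers} to a longer history $hu$ if some word of $H_h$ contains $u$ and begins with a variable that does not occur in $u$. A history $h$ is \emph{compromised} if one of the following holds:
\begin{description}
\item[(C1)] $H_h$ has a head $x$ such that $h(x,a)$ is compromised for all $a\in\Act(x)$;
\item[(C2)] $h$ steers to a compromised history;
\item[(C3)] $H_h/u$ has a leading fork, where $u=\eps$ or $h$ steers to $hu$.
\end{description}
\end{definition}

The recursion is well founded because it only refers to longer histories. Note that $h$ is compromised in $H$ exactly when $\eps$ is compromised in $H_h$.

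\begin{example}\label{ex:manager}
In Example~\ref{ex:clerks} the triple $(p,q,z)$ is a leading fork, so $\eps$ is compromised. Now let a manager $o$ first decide whether to open the office:
\[ H'=\{(o,0)\}\cup\{(o,1)w\mid w\in H^{\mathrm{cl}}\}. \]
The history $(o,1)$ is compromised, but $\eps$ is not. Finally, add the words $(x,a)(o,b)$ for $a,b\in\{0,1\}$. They describe a second situation, which the manager cannot tell from the first, in which an adviser $x$ moves before her. There is still no leading fork. But $\eps$ now steers to $(o,1)$ and is compromised. Indeed, the words $(x,a)(o,0)$ together with the words $(o,1)w$ for $w\in E^{\mathrm{cl}}$ form a dilemma.
\end{example}

\begin{theorem}[Characterization of coherence]\label{thm:main}
Let $C$ be a timeable coalition under any sharing scheme. If the empty history of $H_C$ is not compromised, then $C$ is coherent. If every information set of $C$ has at least two actions, then the converse holds as well.
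\end{theorem}

\begin{proof}
We prove both implications for all ordered forms $H$, by induction on the length of the longest word.

\medskip\noindent\emph{If $\eps$ is not compromised, then $H$ contains no dilemma.}
Suppose that $E\subseteq H$ is a minimal dilemma. If $E$ had only one head, then Lemma~\ref{lem:basic}(3) and the induction hypothesis would give (C1). So $E$ has at least two heads. Let $x$ be the smallest.

We construct ever longer histories $u$, which is impossible. Each comes with a minimal dilemma $E^u\subseteq K$, where $K=H/u$, such that:
\begin{enumerate}
\item[(i)] $x$ does not occur in $u$, and some word of $H\hd{x}$ contains $u$;
\item[(ii)] $E^u$ has heads $x_1<\dots<x_k$ with $k\ge2$, and $x_k$ is larger than all variables of $u$;
\item[(iii)] $K[x]\subseteq K[x_1]$.
\end{enumerate}
We start with $u=\eps$ and $E^u=E$. Now let $u$ be given. By (i), either $u=\eps$ or $\eps$ steers to $u$. Since (C3) fails, $K$ has no leading fork. Put $r=x_{k-1}$ and $q=x_k$. By (iii) and Lemma~\ref{lem:nofork}(3),
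\[ K[x]\subseteq K[x_1]\subseteq\dots\subseteq K[r]\subseteq K[q]. \]
In particular, $q$ occurs in every word of $E^u$. The words beginning with $q$ omit $r$, so $E^u[r]$ is a proper subset of $E^u$ and is avoided by some strategy $\sigma$. Put $j=\sigma(q)$, $u'=u(q,j)$, and $E'=E^u/(q,j)\subseteq H/u'$. Then $\sigma$ avoids $E'[r]$.

The set $E'$ is unavoidable by Lemma~\ref{lem:basic}(2). Call a word of $E'$ \emph{late} if it comes from a word beginning with $(q,j)$, and \emph{early} otherwise. Late words have witnesses by Lemma~\ref{lem:basic}(2). An early word begins with some $x_i$ with $i<k$. Since $E'[x_i]\subseteq E'[r]$, it has the witness $(x_i,\sigma)$. So $E'$ is a dilemma. Let $E^{u'}\subseteq E'$ be a minimal one.

By (ii), a word of $K$ that begins with $q$ comes from a word of $H$ that begins with $u$ followed by a move at $q$. Hence $u'$ is a history, and all late words lie in $H_{u'}$. Next, take a word of $H\hd{x}$ containing $u$. It shows that $x$ is a head of $K$, so $x\le x_1<q$ by (iii). It also contains $q$, and $q$ comes after all moves of $u$. Changing its action at $q$ to $j$ and completing the history gives a word of $H\hd{x}$ that contains $u'$. This proves (i) for $u'$.

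Thus $\eps$ steers to $u'$. Since (C2) fails, $u'$ is not compromised, and by induction $H_{u'}$ contains no dilemma. So $E^{u'}$ contains an early word. It also contains a late word, because $\sigma$ avoids all early words. Early words begin with a variable below $q$, and late words with one above $q$, which proves (ii) for $u'$. The smallest head of $E^{u'}$ is some $x_i$ with $i<k$. The inclusion $K[x]\subseteq K[x_i]$ is inherited by $K/(q,j)=H/u'$, which proves (iii).

\medskip\noindent\emph{If $\eps$ is compromised and all variables have at least two actions, then $H$ contains a dilemma.}
For (C1), use the induction hypothesis and Lemma~\ref{lem:basic}(3). Otherwise (C2) or (C3) holds by virtue of some history $u$. If $H/v$ has a leading fork for a proper prefix $v$ of $u$, replace $u$ by the shortest such prefix. It establishes (C3), because $\eps$ also steers to all nonempty prefixes of $u$. So we may assume that there is no such prefix. If $u=\eps$, apply Lemma~\ref{lem:fork}.

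Let $u\ne\eps$, and let $x$ be the smallest variable occurring in $H/u$. Since $\eps$ steers to $u$, the variable $x$ is smaller than all variables of $u$, and some word of $H\hd{x}$ contains $u$. We claim that for each prefix $v$ of $u$,
\begin{quote}
$H/v$ is a form, and every word of $H\hd{x}$ either contains $v$ or takes a different action at some variable of $v$.
\end{quote}
This is clear for $v=\eps$. Suppose that it holds for $v$ and that $v(q,j)$ is a prefix of $u$. Then $x<q$ are heads of $K=H/v$ that occur in a common word, and $K$ has no leading fork. By Lemma~\ref{lem:nofork}, $K[x]\subseteq K[q]$ and $K/(q,j)$ is a form. This gives the claim for $v(q,j)$.

There is a dilemma $E'\subseteq H/u$ for which $E'[x]$ is avoidable. In case (C2), induction gives $E'\subseteq H_u$, and $E'[x]$ is empty. In case (C3), apply Lemma~\ref{lem:fork} to $H/u$; by the choice of $x$, either $E'[x]$ is empty or $x$ is a head of $E'$. Now put
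\[ E=\{w\in H\mid u\subseteq w,\ w\setminus u\in E'\}\ \cup\ \{w\in H\hd{x}\mid u\not\subseteq w\}. \]
A strategy containing $u$ hits the first part. Any other strategy hits a word of $H\hd{x}$, and that word lies in the second part. So $E$ is unavoidable.

The variables of $u$ do not occur in $E'$, so any strategy can be reset to contain $u$ without changing which words of $E'$ it hits. By the claim, it then avoids the second part of $E$. In this way a witness for $w\setminus u$ in $E'$ becomes a witness for $w$ in $E$. Likewise, a strategy avoiding $E'[x]$ becomes one avoiding $E[x]$, which provides witnesses for the second part. Hence $E$ is a dilemma. \qed
\end{proof}

\begin{corollary}[Sufficient conditions]\label{cor:suff}
A timeable coalition $C$ is coherent if $H_C$ has no fork. It is also coherent if it has \emph{A-loss recall} \cite{KK,Kline}, that is, if any two different histories leading to the same information set first differ by taking different actions at the same variable.
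\end{corollary}

\begin{proof}
Let $H=H_C$. If some history is compromised, then a longest such history $h$ satisfies (C3). A fork in $H_h/u$ is also a fork in $H$, which proves the first statement. Under A-loss recall, words of $H_h$ with different first variables have no variable in common. So $h$ steers nowhere and $H_h$ has no leading fork, which rules out (C3). \qed
\end{proof}

\begin{remark}
Under pooling, each information set of $C$ is preceded by a unique history. So $C$ has A-loss recall, and ordering its information sets by the length of that history shows that $C$ is timeable, even if the game is not. Corollary~\ref{cor:suff} and Proposition~\ref{prop:meaning} therefore give back the theorem of \cite{BFM}.
\end{remark}

\subsection{Coalitions without sharing}

We next ask when no coalition needs to share anything, regardless of who is in charge of which decision.

\begin{definition}[Fork-free game form]
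A timeable game form is \emph{fork-free} if the following holds for each information set $z$ of a player. Among $z$ and the players' information sets that precede $z$ on some play, any two have nested sets of plays.
\end{definition}

Equivalently, the form of the coalition of all players under no sharing has no fork.

\begin{theorem}[When no sharing is needed]\label{thm:fork}
Consider a timeable game form in which every information set of a player has at least two actions. Under no sharing, the following are equivalent.
\begin{enumerate}
\item The game form is fork-free.
\item For every assignment of the players' information sets to any number of players, $(\ast)$ holds for all coalitions and all events.
\item When each of these information sets is given to a separate player, all coalitions with at most three members are coherent.
\end{enumerate}
\end{theorem}

\begin{proof}
The form of any coalition arises from that of all players by erasing variables, which creates no forks. So (1) implies (2) by Corollary~\ref{cor:suff} and Proposition~\ref{prop:meaning}. The same proposition shows that (2) implies (3).

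Suppose that (1) fails. Take a fork $(p,q,z)$ and let $C=\{p,q,z\}$. The triple is still a fork in $H_C$. A word of $H_C$ containing $p$ begins with $p$. Some word contains $q$ but not $p$, and this word begins with $q$. So the fork is leading, and Lemma~\ref{lem:fork} shows that (3) fails. \qed
\end{proof}

The number three cannot be lowered. In Example~\ref{ex:clerks}, the form of every proper subcoalition has no fork.

\subsection{Computational complexity}\label{sec:complexity}

Game forms, events, and the partition $\I_C$ are given explicitly. Without sharing, \PF{} is NP-hard already in timeable games (cf.\ \cite{KM}): let $\nature$ pick a clause of a formula, and let one uninformed player per variable of that clause choose a truth value. In fork-free games the polynomial time bound that \cite{BFM} obtained for $\f$- and $\s$-responsibility survives. The algorithm is the decomposition used in \cite{GPS}.

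\begin{proposition}[Deciding responsibility]\label{prop:poly}
In fork-free timeable game forms under no sharing, $\f$- and $\s$-responsibility are decidable in polynomial time.
\end{proposition}

\begin{proof}
Since no triple $(p,q,q)$ is a fork, the sets $H_C[x]$ are pairwise nested or disjoint. This property is preserved by deleting words and erasing variables. Let $E$ be a set of words with this property. If $E=\emptyset$ it is avoidable, and if $\eps\in E$ it is not. Otherwise the maximal sets $E[x]$ partition $E$, and different ones have no variable in common. Choose one variable $x$ for each of them. Then $E$ is avoidable if and only if for each chosen $x$ some $E[x]/(x,a)$ is avoidable. Every word is passed to exactly one recursive call and gets shorter, so the recursion takes polynomial time. This decides \PF.

For \PS, consider each variable $x$ in the word of $\rho$, and let $v$ be the part before it. Delete from $E[x]$ the words that conflict with $v$, erase the moves of $v$, and test avoidability. As both properties are upward closed, minimality takes $|C|$ further tests. \qed
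\end{proof}

We now turn to deciding coherence itself.

\begin{theorem}[Complexity of coherence]\label{thm:complexity}
\begin{enumerate}
\item For timeable coalitions whose information sets have at least two actions, coherence is decidable in polynomial time. If it fails, an event satisfying \PB{} but not \PF{} can be computed in polynomial time.
\item For arbitrary coalitions, coherence is $\Pi_2^p$-complete. Hardness holds under no sharing, even if every player has a single information set with two actions.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Order the variables by topological sorting, and process the histories from longest to shortest. Each of (C1)--(C3) involves polynomially many histories $hu$ and triples of variables. For each compromised $h$, the proofs of Lemma~\ref{lem:fork} and Theorem~\ref{thm:main} construct a dilemma in $H_h$ in polynomial time from those already stored. Each is a subset of $H_h$, so their sizes stay polynomial.

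(2) To refute coherence, guess a set of words with their witnesses and check unavoidability with an NP oracle. This shows membership in $\Pi_2^p$.

For hardness we use the $\Pi_2^p$-complete problem of deciding the truth of $\Phi=\forall X\exists Y\,\varphi$, where $\varphi$ is in conjunctive normal form with at most three literals per clause \cite{Stockmeyer,Wrathall}. We may assume that the variables fall into three classes such that no clause has two variables from one class. To achieve this, make three copies of each variable, link them by two-literal clauses expressing equality, and use the $t$-th copy in the $t$-th literal of each original clause. Only the first copies of the variables in $X$ are quantified universally. Let $\beta_1,\dots,\beta_8$ be the assignments of $X\cup Y$ that are constant on each class. Every partial assignment to the variables of one clause is contained in some $\beta_i$.

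We construct a form that contains a dilemma exactly when $\Phi$ is false. All variables have the actions $0$ and $1$.

\medskip\noindent\emph{Encoding the formula.}
Take new variables $s_0,\dots,s_8$ and the following words:
\begin{itemize}
\item $\pi_i$ for $0\le i\le8$: the move $(s_i,1)$, then $(s_j,0)$ for all $j\ne i$, and then, if $i\ge1$, the assignment $\beta_i$;
\item $\gamma_c$ for each clause $c$: the assignment to the variables of $c$ that falsifies $c$, followed by $(s_0,0)\cdots(s_8,0)$;
\item $\xi_{x,b}=(s_1,0)\cdots(s_8,0)(x,b)$ for $x\in X$ and $b\in\{0,1\}$.
\end{itemize}
For each prefix $v(x,a)$ of one of these words, add its \emph{deviation} $v(x,1-a)$. The result is a form $R$ with two properties.

\smallskip
(a) \emph{If $\Phi$ is false, there are strategies $\tau_i\supseteq\pi_i$, $0\le i\le 8$, such that every strategy hits some $\pi_i$ or a word of $R$ that no $\tau_i$ hits.}

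Let $\alpha$ be an assignment of $X$ with no satisfying extension. Put $\tau_i=\pi_i$ for $i\ge1$, and let $\tau_0\supseteq\pi_0\cup\alpha$. A strategy with $s_i=1$ hits either $\pi_i$ or a deviation of $\pi_i$ that begins with $(s_i,1)$. No $\tau_j$ hits such a deviation. A strategy with all $s_i=0$ hits some $\xi_{x,1-\alpha(x)}$ or some $\gamma_c$. No $\tau_j$ hits these words either.

\smallskip
(b) \emph{If $\Phi$ is true, then for all strategies $\tau_i\supseteq\pi_i$, $0\le i\le 8$, there is a strategy $\tau$ with all $s_i=0$ such that each word of $R$ hit by $\tau$ is hit by some $\tau_i$.}

Let $\tau$ agree with $\tau_0$ on $X$ and satisfy $\varphi$. Among $\pi_i$ and its deviations, $\tau$ hits only $(s_i,0)$, which $\tau_j$ hits for $j\ne i$. Among $\gamma_c$ and its deviations, it hits only a word on the variables of $c$, which lies in some $\beta_i$. The remaining words hit by $\tau$ are the $\xi_{x,\tau_0(x)}$, and $\tau_0$ hits them.

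\medskip\noindent\emph{The form.}
The rest of the construction forces any dilemma to provide strategies $\tau_0,\dots,\tau_8$. Let $M=\{0,\dots,17\}$ and write $i'=i+9$ for $0\le i\le 8$. Take new variables $k_m$ and $y_m$ for $m\in M$. Let $\mathbf 0$ denote the zero assignment of the $k$-variables, and $\mathbf e_m$ the assignment whose only $1$ is at $k_m$. The form $H$ consists of the following words, where each displayed block of $k$-moves or of $y$-moves may be written in any order, except that we fix one order in type II:
\begin{enumerate}
\item[I.] $\mathbf 0\,w\,\eta$, where $w\in R\cup\{\eps\}$ and $\eta$ assigns all $y$-variables;
\item[II.] $\omega_i=\mathbf 0\,\pi_i\,(y_m,0)_{m\ne i}$ and $\omega_{i'}=\mathbf 0\,(y_i,1)\,(y_m,0)_{m\notin\{i,i'\}}$, for $0\le i\le 8$;
\item[III.] $(k_l,0)_{l\ne m}\,(y_m,a)\,(k_m,b)\,\eta$, where $m\in M$, $a,b\in\{0,1\}$, and $\eta$ assigns the other $y$-variables;
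\item[IV.] $\mathbf e_m$ for $m\in M$, and $\kappa\,d$, where $\kappa$ assigns all $k$-variables, has at least two ones, and $d\in H^{\mathrm{cl}}$ is a word on the new variables $p,q,z$.
\end{enumerate}
Every word on $k$-variables alone is a history, and the words of type II are prefixes of words of type I. It follows that $H$ is a form. It has polynomial size because $M$ is fixed. Every word contains all $k$-variables. Words of types I and III contain all $y$-variables, while $\omega_m$ omits exactly $y_m$.

\medskip\noindent\emph{If $\Phi$ is true, then $H$ contains no dilemma.}
Suppose that $E$ is one. No witness uses a $k$-variable, since $E[k_m]=E$. In particular $\mathbf e_m\notin E$.

Fix $m$. A strategy containing $\mathbf e_m$ hits a word $w\in E$, which must be of type III with index $m$ and $b=1$. Let $(y_l,\sigma_m)$ be a witness for $w$. Then $\sigma_m$ contains $\mathbf 0$ or $\mathbf e_m$. It hits some word of $E$, and this word omits $y_l$. The only possibility is $\omega_l$. So $\sigma_m(k_m)=0$, which means that $y_l$ precedes $(k_m,1)$ in $w$, and hence $l=m$. We conclude that for every $m$,
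\[ \omega_m\in E,\qquad \omega_m\subseteq\sigma_m,\qquad \sigma_m\text{ avoids }E[y_m]. \]
For $i\le8$ we have $\sigma_i(y_i)=0$, since otherwise $\sigma_i$ would hit $\omega_{i'}\in E[y_i]$. Thus $\sigma_i$ contains $\pi_i$ and is zero on all $k$- and $y$-variables.

Apply (b) to $\sigma_0,\dots,\sigma_8$, and let the resulting $\tau$ be zero on all $k$- and $y$-variables. It hits no word of type II or IV. So it hits a word of $E$ of type I or III. By (b) that word is hit by some $\sigma_i$. But it contains $y_i$, a contradiction.

\medskip\noindent\emph{If $\Phi$ is false, then $H$ contains a dilemma.}
Take $\tau_i$ from (a), and extend it to a strategy $\sigma_i$ that is zero on all $k$- and $y$-variables. Let $\sigma_{i'}$ be any strategy that is $1$ on $y_i$ and $y_{i'}$ and zero on the other $k$- and $y$-variables. Let $E$ consist of all $\omega_m$, all words of types I and III that no $\sigma_m$ hits, and all words $\kappa\,d$ of type IV with $d\in E^{\mathrm{cl}}$.

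The only word of $E$ hit by $\sigma_m$ is $\omega_m$. Indeed, for $m=i\le 8$, each other word of type II contains $(s_j,1)$ with $j\ne i$ or some $(y_j,1)$. For $m=i'$, each other word of type II contains $(y_{i'},0)$. Hence $\sigma_m$ avoids $E[y_m]$, and $\sigma_{0'}$ avoids $E[x]$ for each variable $x$ of $R$. These strategies give witnesses for all words of types I, II, and III, at their first variable that is not a $k$-variable. The words $\kappa\,d$ have witnesses at $p$ or $q$, as in Example~\ref{ex:clerks}.

It remains to show that every strategy $\tau$ hits $E$. If $\tau$ has two or more ones on the $k$-variables, it hits a word $\kappa\,d\in E$. If it has exactly one, it hits a word of type III with $b=1$, and all such words lie in $E$. So assume $\mathbf 0\subseteq\tau$, and let $\eta$ be the restriction of $\tau$ to the $y$-variables. If $\eta$ is nonzero, then either it agrees with some $\sigma_{i'}$ and $\tau$ hits $\omega_{i'}$, or $\mathbf 0\,\eta\in E$. If $\eta$ is zero, then by (a) either $\tau$ hits some $\pi_i$ and hence $\omega_i$, or it hits a word $w\in R$ that no $\tau_i$ hits, and $\mathbf 0\,w\,\eta\in E$.

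Realizing $H$ by a game form with one player per variable completes the reduction. \qed
\end{proof}

Theorem~\ref{thm:complexity} treats one coalition, and Theorem~\ref{thm:fork} treats all coalitions under all assignments of decisions to players. The intermediate question is harder than both in timeable games, unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}[All coalitions of given players]
For timeable game forms in which each player has perfect recall and each decision has at least two actions, it is coNP-complete to decide whether $(\ast)$ holds for all coalitions and events under no sharing.
\end{proposition}

\begin{proof}
Membership follows from Proposition~\ref{prop:meaning} and Theorem~\ref{thm:complexity}(1). For hardness, take a formula in conjunctive normal form with variables $1,\dots,n$ and at least two clauses. The players are $1,\dots,n$ and two further players $A,B$. First $A$ picks a clause and $\nature$ picks one of its literals, both publicly. For a positive literal $i$, a fresh copy of $H^{\mathrm{cl}}$ follows, with $p,q$ owned by $i$ and $z$ owned by $A$. For a negative literal $\neg i$, a fresh copy of the form $H'$ from Example~\ref{ex:manager} follows, with $o$ owned by $i$, with $p,q$ owned by $B$, and with $z$ owned by $A$. This game form has the required properties.

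A coalition without $A$ has perfect information and is coherent. Let $A\in C$. By parts (1) and (3) of Lemma~\ref{lem:basic}, $H_C$ contains a dilemma exactly when each clause has a literal whose copy yields one for $C$. For the literal $i$ this happens exactly when $i\in C$. For $\neg i$ it happens exactly when $i\notin C$ and $B\in C$. So some coalition is incoherent if and only if the formula is satisfiable. \qed
\end{proof}

\section{Examples}

The first two examples revisit scenarios modeled in \cite{BFM}.

\begin{example}[Secret ballots and marksmen]
In a secret vote, and in a firing squad where $\nature$ hides the live bullet, each player has one information set and every play visits it. These game forms are fork-free. Hence $(\ast)$ holds for every event without any sharing. A coalition of $c$ voters with two options keeps its $c$ information sets, whereas pooling gives it $2^c-1$.
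\end{example}

\begin{example}[Three guards]
A first guard may load a gun, a second guard may fire it without knowing whether it is loaded, and a third guard acts after observing both. The information sets of the first two guards lie on all plays, and no play visits two information sets of the third. The game form is fork-free, so no guard needs to be told anything more for $(\ast)$ to hold.
\end{example}

\begin{example}[An optional clerk]\label{ex:optional}
A request reaches the supervisor either directly or through a single clerk, and the supervisor cannot tell which. The form is
\[ \{(z,b),\ (p,a)(z,b)\mid a,b\in\{0,1\}\}. \]
It does not have A-loss recall, because $z$ is reached by both $\eps$ and $(p,0)$. It has no fork, so the coalition is coherent. Pooling changes the verdict here. For the event $\{(z,0),\ (p,0)(z,1),\ (p,1)(z,1)\}$, a pooling coalition satisfies \PF{} and \PB, while the actual team satisfies neither.
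\end{example}

\section{Comparison to other approaches}\label{sec:comparison}

\subsection{Pooled information}

The proof in \cite{BFM} selects on each $E$-play the first information set from which $E$ can be prevented. Perfect recall makes the parts of the game below these sets independent, so the local strategies can be glued together. Without pooling, the local strategies may disagree at a shared information set. The proof of Theorem~\ref{thm:main} instead follows a minimal dilemma through the game until it exposes a fork.

\subsection{Memory conditions}

A-loss recall goes back to Kaneko and Kline \cite{KK}. Kline \cite{Kline} showed that it is the minimum memory for the equivalence of time consistency and ex ante optimality. Condorelli \cite{Condorelli} shows, in a two-player setting, that all sequential equilibria are optimal for all common objectives exactly when the team has perfect recall. These results concern deviations at one information set, judged by expected payoff. Property \PS{} concerns entire strategies that succeed with certainty, and it leads to a different class. For timeable coalitions, A-loss recall is sufficient for coherence but not necessary (Example~\ref{ex:optional}).

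Gimbert, Paul, and Srivathsan \cite{GPS} extend A-loss recall to \emph{shuffled} A-loss recall by reordering moves. This does not suffice for coherence. The form of Example~\ref{ex:clerks} is their introductory example of shuffled A-loss recall, and it contains a dilemma.

We borrow the word ``fork'' from the information forks of Finkbeiner and Schewe \cite{FS} in distributed synthesis. Theirs are defined on communication architectures and characterize undecidability.

\subsection{Responsibility gaps}

Shi \cite{Shi} and Naumov and Tao \cite{NT} study outcomes for which no individual agent is responsible. In particular, \cite{NT} characterizes the gap-free mechanisms with two outcomes under perfect information, and bounds this class from both sides under imperfect information. There the labeling of the leaves is fixed, and the concern is that too little responsibility is assigned. We quantify over all events, and a dilemma assigns too much: whatever the coalition does, it risks being held responsible for an event that it could not rule out.

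\section{Conclusion}

For finite timeable games with at least two actions per decision, we have determined exactly which coalitions satisfy the equivalence between forward and strategic backward responsibility for all events, and this can be checked in polynomial time. In the absence of forks, no information has to be shared at all. Once timeability is dropped, the question becomes $\Pi_2^p$-complete. Our results concern prevention with certainty. We leave open the corresponding question for strategies that only bound the probability of the event.

\end{document}
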